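\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\title{\bf The Speed Limit of Unbiased Extremum Seeking\\ Through a Diffusion PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased extremum seeking with a diffusion PDE compensator is known to converge at any exponential rate below $\pi^2/(4D^2)$, the decay rate of the slowest mode of an actuator of length $D$. The restriction looks unavoidable, because the averaged algorithm leaves the diffusion in open loop. We show that the same algorithm attains every rate below $\pi^2/D^2$, four times the known limit, once its gain and high-pass filter are suitably tuned and initialized. The new limit is sharp among tunings with bounded gain and filter bandwidth whose error bounds are uniform in the probing frequency $\omega$. Even without retuning, the algorithm converges at rates strictly above $\pi^2/(4D^2)$, with an overshoot of exact order $\sqrt\omega$. The cause is the ripple of the Hessian estimate, which acts as a boundary feedback whose gain is given by modified Bessel functions. The analysis combines a change of variables that removes the ripple, an averaging lemma for the PDE loop, and the location of the zeros of an entire function.
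\end{abstract}

\section{Introduction}

Extremum seeking (ES) optimizes an unknown map in real time by probing its input and demodulating its output \cite{scheinker}. In thermal and chemical processes, the input often reaches the map only after diffusing through a medium described by a partial differential equation (PDE). The medium attenuates the probing signal and has slow transients of its own. These transients compete with the convergence rate that the designer wishes to assign.

ES designs that compensate delays \cite{oliveira17} and diffusion \cite{feiling} bring the input to a neighborhood of the optimum; see the monograph \cite{book}. Unbiased ES (uES) \cite{yilmaz23} removes the residual error by letting the perturbation decay like $e^{-\lambda t}$ while the demodulation signal grows. Yilmaz, Diagne and Krstic \cite{source} combine the two ideas. For a diffusion actuator of length $D$, they obtain convergence at the assigned rate $\lambda$ provided that
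\begin{equation}
\lambda<\lambda_0:=\frac{\pi^2}{4D^2}. \label{old}
\end{equation}
Later work gives constructive conditions for uES under time-varying delays \cite{jbara25,jbara26}, and practical stability of a model-free seeker for a diffusion process with collocated sensing \cite{guay}. Prescribed-time seeking through PDEs is achieved in \cite{chirp} by a different algorithm, whose frequency and gains grow without bound. We know of no analysis of the seeker of \cite{source} when \eqref{old} fails.

This paper asks whether \eqref{old} is the true speed limit of that seeker. There is good reason to think so. In the average system of \cite{source}, the update law is autonomous and drives the heat equation without feedback, so the mode $e^{-\lambda_0t}$ is untouched by any choice of gain. Nevertheless, we prove the following.
\begin{itemize}
\item With its equations unchanged, the algorithm attains every rate $\lambda<4\lambda_0$. The result is semiglobal, and the error bound is uniform in the probing frequency $\omega$ (Theorem \ref{th1}).
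\item No tuning with bounded gain and filter bandwidth does so for $\lambda\ge4\lambda_0$, even locally (Theorem \ref{th2}).
\item For \emph{every} fixed admissible gain and filter, convergence at the rate $\lambda$ persists on an interval beyond $\lambda_0$ that does not shrink as $\omega\to\infty$. The overshoot is then of order $\sqrt\omega$ (Theorem \ref{th3}).
\end{itemize}

The mechanism is particular to this design. A high-pass filter does not reject the decaying offset produced by a decaying perturbation. The Hessian demodulator turns the remaining offset into a zero-mean ripple, and the PDE compensator multiplies that ripple by the state. When the ripple is of order $\omega$, it produces a negative feedback across the diffusion.

Stabilization by large zero-mean oscillations is the subject of vibrational control \cite{bellman}, which has been applied to parabolic equations \cite{bentsman}. Our change of variables follows that theory; a related one is used for ES in \cite{suttner}. The resulting loop, a heat equation with non-collocated feedback, is a relative of the thermostat model of \cite{guidotti}. What is new is that the seeker generates the vibration itself, and that the rate it gains can be determined exactly.

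Section \ref{sec:prob} recalls the algorithm and Section \ref{sec:av} derives its average system. Sections \ref{sec:tuned} and \ref{sec:fixed} treat the tuned and the fixed filter, respectively. Section \ref{sec:num} gives numerical design values and Section \ref{sec:con} concludes. The lemmas are proved in the Appendix.

\textit{Notation:} The spatial $L_2$ norm is $\|\cdot\|$, and $H^1,H^2$ are Sobolev spaces. The mean of a $2\pi$-periodic function of $\tau$ is $\langle\cdot\rangle$. The modified Bessel functions are $I_0(r)=\langle e^{r\sin\tau}\rangle$ and $I_1=I_0'$. Convolution on $[0,t]$ is denoted by $*$.

\section{Problem Statement}\label{sec:prob}

The command $\Theta$ and the map input $\theta$ are linked by
\begin{equation}
\partial_tu=\partial_{xx}u,\qquad u(0,t)=0,\qquad \partial_xu(D,t)=\Theta(t),\qquad \theta(t)=\partial_xu(0,t), \label{plant}
\end{equation}
for $x\in(0,D)$. The time derivative of \eqref{plant} is the cascade considered in \cite{source}. Both $\theta$ and $y=Q(\theta)$ are measured.

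\begin{assumption}\label{as}
The map is $Q(\theta)=y^*+\frac H2(\theta-\theta^*)^2$, where $y^*,\theta^*\in\mathbb R$ and $H>0$ are unknown.
\end{assumption}

Let $a\ne0$ and $\varsigma=-\lambda+i\omega$. The probing motion $\beta(x,t)=\operatorname{Im}\{ae^{\varsigma t}\sinh(x\sqrt\varsigma)/\sqrt\varsigma\}$ solves the heat equation and satisfies $\partial_x\beta(0,t)=ae^{-\lambda t}\sin\omega t$. The uES of \cite{source} is
\begin{align}
\Theta&=\hat\Theta+\partial_x\beta(D,t), & \hat\theta&=\theta-ae^{-\lambda t}\sin\omega t, \label{alg1}\\
\dot{\hat\Theta}&=-kG-k\hat H(\hat\Theta-\hat\theta), & \dot\eta&=\omega_h(y-\eta),\\
G&=\frac2ae^{\lambda t}\sin(\omega t)(y-\eta), & \hat H&=-\frac8{a^2}e^{2\lambda t}\cos(2\omega t)(y-\eta). \label{alg3}
\end{align}
Theorem 2 of \cite{source} states local exponential stability for large $\omega$ under \eqref{old} and
\begin{equation}
kH>\lambda,\qquad \omega_h>2\lambda. \label{cond}
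\end{equation}
We keep \eqref{alg1}--\eqref{cond} and drop \eqref{old}.

The errors are $\bar u=u-\beta-\theta^*x$, $\tilde\Theta=\hat\Theta-\theta^*$, $\tilde\theta=\hat\theta-\theta^*$ and $\tilde\eta=\eta-y^*$. The triple $(\bar u,\tilde\Theta,\tilde\theta)$ again satisfies \eqref{plant}. We take the initial error $\bar u_0$ in $\mathcal H=\{\bar u_0\in H^2(0,D):\bar u_0(0)=0\}$, with $\tilde\Theta(0)=\bar u_0'(D)$, and define
\[
\mathcal E(t)=\|\bar u(\cdot,t)\|_{H^1}+|\tilde\Theta(t)|+|\tilde\theta(t)|.
\]
As in \cite{source}, all errors, including initial ones, are measured from the probing motion, whose amplitude at $x=D$ grows with $\omega$. A bound $\mathcal E(t)\le Ce^{-\lambda t}$ implies
\begin{equation}
|\theta(t)-\theta^*|\le(C+|a|)e^{-\lambda t},\qquad 0\le y(t)-y^*\le\tfrac H2(C+|a|)^2e^{-2\lambda t}. \label{conv}
\end{equation}
Our objective is to find the values of $\lambda$ for which such a bound can hold.

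\section{Averaging with a Large Filter State}\label{sec:av}

Rescaling $x$ by $D$ and $t$ by $D^2$ multiplies $\lambda,\omega,\omega_h,k$ by $D^2$. We therefore set $D=1$ in this section and in all proofs.

\subsection{Normalized error dynamics}

Let $\tau=\omega t$, $\kappa=kH$, $b=\omega_h-2\lambda$, and
\[
v=\frac{e^{\lambda t}}a\partial_x\bar u,\qquad Z=\frac{e^{\lambda t}}a\tilde\Theta,\qquad z=\frac{e^{\lambda t}}a\tilde\theta,\qquad n=\frac{2e^{2\lambda t}}{Ha^2}\tilde\eta .
\]
The closed loop becomes
\begin{align}
\partial_tv&=\partial_{xx}v+\lambda v,\qquad \partial_xv(0,t)=0,\qquad v(1,t)=Z,\qquad z=v(0,t), \label{pde}\\
\dot Z&=\lambda Z+\kappa\big[(z+\sin\tau)^2-n\big]\big[4(Z-z)\cos2\tau-\sin\tau\big], \label{Z}\\
\dot n&=-bn+\omega_h(z+\sin\tau)^2. \label{n}
\end{align}
Convergence at the rate $\lambda$ amounts to boundedness of $\|v\|$, $Z$ and $z$.

Put $\mu_l=(l-\frac12)^2\pi^2$, $\phi_l(x)=\cos(\sqrt{\mu_l}\,x)$ and $v_l(t)=2\int_0^1v(x,t)\phi_l(x)dx$ for $l\ge1$. Thus $\mu_1=\lambda_0$. We understand \eqref{pde} in the mild sense,
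\begin{equation}
v(\cdot,t)=v^0(\cdot,t)+\int_0^te^{\lambda(t-s)}h(\cdot,t-s)Z(s)\,ds, \label{mild}
\end{equation}
where
\[
v^0=\sum_{l\ge1}e^{(\lambda-\mu_l)t}v_l(0)\phi_l,\qquad h=2\sum_{l\ge1}(-1)^{l-1}\sqrt{\mu_l}\,e^{-\mu_lt}\phi_l .
\]
In particular, with $z^0(t)=v^0(0,t)$ and $h_\lambda(t)=e^{\lambda t}h(0,t)$,
\begin{equation}
z=z^0+h_\lambda*Z,\qquad \dot v_1=(\lambda-\mu_1)v_1+\pi Z. \label{volt}
\end{equation}
The input $Z$ will oscillate rapidly and create a boundary layer at $x=1$. We therefore work in the Hilbert space $X$ with norm $\|v\|_X^2=\|v\|^2+\int_0^{1/2}|v'|^2dx$.

\begin{lemma}\label{heat}
Let $h^\perp=h-\pi e^{-\mu_1t}\phi_1$ and $v^\perp=\sum_{l\ge2}e^{-\mu_lt}v_l(0)\phi_l$, where $\|v(\cdot,0)\|_X\le1$. On $[0,\infty)$, the function $z^0$ is continuous and $h(0,\cdot)$ is smooth, with $h(0,0)=0$. For an absolute constant $C$,
\begin{align*}
|h^\perp(0,t)|+|\partial_th^\perp(0,t)|+|v^\perp(0,t)|&\le Ce^{-\mu_2t}, && t\ge0,\\
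\|h^\perp(\cdot,t)\|_X+|\partial_tv^\perp(0,t)|&\le C(1+t^{-3/4})e^{-\mu_2t}, && t>0,\\
\|v^\perp(\cdot,t)\|_X&\le Ce^{-\mu_2t}, && t\ge1.
\end{align*}
For $t>0$, the map $v(\cdot,0)\mapsto v^0(\cdot,t)$ is compact on $X$.
\end{lemma}

By \eqref{volt}, the closed loop is a Volterra system for $(Z,n)$ with locally Lipschitz nonlinearities. It has a unique local solution, which continues as long as $(Z,n)$ is bounded.

\subsection{State transformation and average system}

Introduce
\begin{equation}
r=\frac{2\kappa}\omega\Big(n-z^2-\frac12\Big),\qquad \zeta=\frac{4\kappa z}\omega . \label{r}
\end{equation}
The signal $k\hat H$ contains the ripple $2\omega r\cos2\tau$. Classical averaging, as applied in \cite{source} through \cite{hale}, describes the regime $r\to0$. We allow $r$ to be of order one. Define
\[
\chi=\cos\tau-\tfrac13\cos3\tau,\qquad \Phi=r\sin2\tau-\zeta\chi,\qquad f=\tfrac12e^\Phi(r-\zeta\sin\tau)\sin\tau .
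\]
Let $F(\tau,r,\zeta)$ be the zero-mean primitive of $f-\langle f\rangle$ with respect to $\tau$, and set
\begin{equation}
w=e^\Phi(Z-z)-F,\qquad p=w+I_0(r)z. \label{p}
\end{equation}
For given $z$ and $\tau$, the map $(Z,n)\mapsto(p,r)$ is a bijection. Put
\begin{equation}
P(r)=I_0(r)^2-1,\qquad J(r)=\tfrac43rI_0(r)I_1(r),\qquad K(r)=P(r)+J(r). \label{K}
\end{equation}
The \emph{average system} consists of \eqref{pde}, with $Z$ replaced by $U$, and
\begin{align}
U&=I_0(r)p-P(r)z, \label{av1}\\
\dot p&=-(\kappa-\lambda)p+I_1(r)\big(\dot r-\tfrac43\kappa r\big)z, \label{av2}\\
\dot r&=-br+2\iota z(\lambda z-\dot z). \label{av3}
\end{align}
Here $\iota=0$ for errors of size $o(\sqrt\omega)$ and $\iota=1$ for errors of size $\sqrt\omega$. Since $\dot z=\dot z^0+\dot h_\lambda*U$ and $\dot z^0$ is locally integrable, contraction on short intervals gives local existence and uniqueness for data in $X\times\mathbb R^2$. The solution continues as long as $(z,p,r)$ is bounded.

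\begin{lemma}\label{avg}
Consider systems \eqref{pde}--\eqref{n} with $\omega_j\to\infty$, $(\lambda_j,\kappa_j,b_j)\to(\lambda,\kappa,b)$, $\kappa>0$, and $\tau=\omega_jt+\tau_j$ for arbitrary phases $\tau_j$. Let $m_j\ge1$ satisfy $2\kappa_jm_j^2/\omega_j\to\iota\in\{0,1\}$. Suppose that the initial values of $(v_j/m_j,p_j/m_j,r_j)$ converge weakly in $X\times\mathbb R^2$ to the initial value of a solution $(v,p,r)$ of the average system on $[0,T]$. Then, for large $j$, the solutions exist on $[0,T]$ and $Z_j/m_j$ is uniformly bounded. Moreover,
\[
(z_j/m_j,p_j/m_j,r_j)\to(z,p,r)\ \text{ uniformly},\qquad v_j(\cdot,T)/m_j\to v(\cdot,T)\ \text{ strongly in }X.
\]
\end{lemma}

The subscript $j$ always labels members of a sequence, and never Fourier modes.

\subsection{Characteristic function}

For $\iota=b=0$, the state $r$ is constant and the average system is linear and time invariant. Its solutions grow at most exponentially. The Laplace transform $\mathcal Z$ of $e^{-\lambda t}z(t)$ satisfies
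\begin{equation}
\Delta_r(s)\mathcal Z(s)=N(s)+\frac{I_0(r)p(0)}{s+\kappa}, \label{lap}
\end{equation}
where
\[
\Delta_r(s)=\cosh\sqrt s+P(r)+\frac{\kappa J(r)}{s+\kappa},\qquad N(s)=\int_0^1\frac{\sinh((1-x)\sqrt s)}{\sqrt s}\,v(x,0)\,dx .
\]
At $r=0$ we recover the open-loop spectrum, and with it condition \eqref{old}. For $r\neq0$ and large $\kappa$, the loop acts as the feedback $U=-K(r)z$.

The function $K$ increases from $0$ to $\infty$ on $[0,\infty)$. For $0<\lambda<\pi^2/D^2$, define the open interval
\begin{equation}
\mathcal W(\lambda)=\Big\{r>0:\ -\cos(D\sqrt\lambda)<K(r)<\cosh\sqrt{\pi^2-\lambda D^2}\Big\}. \label{W}
\end{equation}
It always contains the solution $r_*\approx0.836$ of $K(r_*)=1$.

\begin{lemma}\label{zeros}
(i) Let $0<\sigma<\pi^2$ and let $\mathcal I\subset\mathcal W(\sigma)$ be compact. There is $\bar\kappa\ge2\sigma$ such that $\Delta_r$ has no zero in $\Re s\ge-\sigma$ for any $\kappa\ge\bar\kappa$ and $r\in\mathcal I$.

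(ii) For every $\kappa\ge\pi^2$ and $r\in\mathbb R$, the function $\Delta_r$ has a zero with $\Re s>-\pi^2$.
\end{lemma}

\section{Unbiased ES with a Tuned Filter}\label{sec:tuned}

\subsection{Parameter design}

To hold $r$ in $\mathcal W(\lambda)$, we choose
\begin{equation}
\omega_h=2\lambda\Big(1+\frac k{\gamma\omega}\Big),\qquad \eta(0)=\frac{a^2r_0\,\omega}{4k}, \label{tune}
\end{equation}
with design constants $\gamma,r_0>0$. The initial condition starts $r$ near $r_0$. The corner frequency lies just above the bound in \eqref{cond}. It lets the perturbation itself sustain the ripple, so that $r$ drifts slowly toward $\gamma H$.

\subsection{Stability analysis}

\begin{theorem}\label{th1}
Let Assumption \ref{as} hold, let $0<\lambda<\pi^2/D^2$, and let $\mathcal I\subset\mathcal W(\lambda)$ be a compact interval. There is $\bar\kappa>\lambda$, depending only on $\lambda,D,\mathcal I$, with the following property. Let $kH\ge\bar\kappa$ and $r_0,\gamma H\in\mathcal I$. For every $R>0$, there exist $C$ and $\bar\omega$ such that, for all $\omega>\bar\omega$ and $\|\bar u_0\|_{H^2}\le R$, the solution of \eqref{plant}--\eqref{alg3}, \eqref{tune} exists for all $t\ge0$ and satisfies
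\[
\mathcal E(t)\le Ce^{-\lambda t},\qquad |\tilde\eta(t)|\le C\omega e^{-2\lambda t}.
\]
In particular, \eqref{conv} holds with $C$ independent of $\omega$.
\end{theorem}

\begin{proof}
Choose a compact interval $\mathcal I'\subset\mathcal W(\lambda)$ with $\mathcal I$ in its interior. Choose $\sigma\in(\lambda,\pi^2)$, $\sigma\ne\mu_1$, with $\mathcal I'\subset\mathcal W(\sigma)$. Take $\bar\kappa$ from Lemma \ref{zeros}(i) applied to $\sigma$ and $\mathcal I'$. Write $V(t)=\|v(\cdot,t)\|_X+|p(t)|$.

\textbf{Step 1: Stability of the average system.}
Let $\iota=b=0$ and $r\in\mathcal I'$. The transform of $e^{-\lambda t}z^0$ is $N/\cosh\sqrt s$. By \eqref{lap}, the transform of $e^{-\lambda t}(z-z^0)$ is
\[
\frac1{\Delta_r(s)}\left[\frac{I_0p(0)}{s+\kappa}-\Big(P+\frac{\kappa J}{s+\kappa}\Big)\frac{N(s)}{\cosh\sqrt s}\right].
\]
Since $|N(s)|\le e^{\Re\sqrt s}\|v(\cdot,0)\|$, this is $O(e^{-\Re\sqrt s})V(0)$ as $|s|\to\infty$ in $\Re s\ge-\sigma$, uniformly in $r$. Its only possible pole in that half-plane is $-\mu_1$. The residue there cancels the first mode of $e^{-\lambda t}z^0$, because $\mathcal Z$ has no pole. Moving the inversion contour to $\Re s=-\sigma$ and using Lemma \ref{heat}, we get
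\[
|z(t)|\le Ce^{(\lambda-\sigma)t}V(0).
\]
As $\kappa>\sigma$, the same type of bound holds for $p$ and $U$. As $\sigma<\mu_2$, \eqref{mild} and Lemma \ref{heat} give it for $\|v-v_1\phi_1\|_X$ when $t\ge1$. It then holds for $v_1=z-(v-v_1\phi_1)|_{x=0}$ too. Hence there are $C_0$ and $T\ge2$, independent of $r\in\mathcal I'$, such that
\[
\sup_t|z(t)|\le C_0V(0),\qquad V(T)\le\tfrac12V(0).
\]

\textbf{Step 2: Averaging over one interval.}
We return to the actual system. Fix $R_1\ge2$ and $\varepsilon\in(0,1]$. We claim that there is $C_1$ such that, for all sufficiently small $1/\omega$ and $b\ge0$, the following holds. If $V(t_0)\le R_1$ and $r(t_0)\in\mathcal I'$, then the solution exists on $[t_0,t_0+T]$ and there
\begin{equation}
|z|\le C_0V(t_0)+\varepsilon,\qquad |Z|\le C_1,\qquad V(t_0+T)\le\tfrac12V(t_0)+\varepsilon. \label{step}
\end{equation}
Otherwise there are counterexamples with $C_1=j$, $\omega_j\to\infty$ and $b_j\to0$. A subsequence of their initial states converges weakly. Lemma \ref{avg} with $m_j=1$, Step 1, and weak lower semicontinuity of the norm then give \eqref{step} for large $j$, a contradiction.

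\textbf{Step 3: Invariance of the ripple interval.}
Under \eqref{tune}, we have $b=2k\lambda/(\gamma\omega)$ and $r(0)=r_0+O(1/\omega)$. Also $V(0)\le R_1$ for some $R_1\geq2$ independent of large $\omega$. Suppose that $r(lT)\in\mathcal I'$ for $l=0,\dots,L$. Iterating \eqref{step} gives $V(lT)\le\min\{R_1,2^{-l}R_1+2\varepsilon\}$ for $l\le L+1$, and
\begin{equation}
|z(t)|\le C_2(2^{-t/T}+\varepsilon),\qquad 0\le t\le(L+1)T. \label{zsmall}
\end{equation}
The variable $\varrho=2\kappa n/\omega$ equals $r+O(1/\omega)$ on this interval. By \eqref{n},
\[
\dot\varrho=-b\varrho+b\gamma H\frac{\omega_h}{2\lambda}\big(1-\cos2\tau+4z\sin\tau+2z^2\big).
\]
We apply variation of constants. The term $\cos2\tau$, the difference $\omega_h/(2\lambda)-1$, and the decaying part of \eqref{zsmall} each contribute $O(1/\omega)$. The rest of \eqref{zsmall} contributes $O(\varepsilon)$. Therefore
\[
\big|r(t)-e^{-bt}r_0-(1-e^{-bt})\gamma H\big|\le C_3(\varepsilon+1/\omega),\qquad 0\le t\le(L+1)T.
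\]
The constants $C_2,C_3$ do not depend on $L$, $\varepsilon$, $\omega$, or the choice of $r_0,\gamma H\in\mathcal I$. The convex combination of $r_0$ and $\gamma H$ lies in $\mathcal I$. Taking first $\varepsilon$ small and then $\omega$ large keeps $r(t)$ in $\mathcal I'$ up to time $(L+1)T$. By induction, this holds for all time.

\textbf{Step 4: Convergence to the extremum.}
By \eqref{step} and \eqref{zsmall}, the quantities $z$, $Z$ and $V(lT)$ are bounded uniformly in time and in $\omega$. So is $\|v\|$, by \eqref{mild} on each interval of length $T$. Moreover, $n=O(\omega)$. Undoing the normalization gives the stated bounds.
\end{proof}

The condition $\gamma H\in\mathcal I$ calls for two-sided bounds on $H$. Since $r$ moves slowly, there is time to obtain $\gamma$ from the algorithm's own Hessian estimate. Only a lower bound on $H$ is then needed, as in \eqref{cond}.

\begin{corollary}\label{cor}
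Let $0<\lambda<\pi^2/D^2$ and $r_0\in\mathcal W(\lambda)$. Run \eqref{tune} with any fixed $\gamma>0$ up to the first multiple $t_1\ge D^2$ of $2\pi/\omega$. At that time, reset $\omega_h$ once by putting $\gamma=r_0/\bar H$, where $\bar H=t_1^{-1}\int_0^{t_1}\hat H\,dt$. The conclusions of Theorem \ref{th1} hold whenever $kH$ exceeds a constant depending only on $\lambda,D,r_0$.
\end{corollary}

\begin{proof}
Let $\mathcal I\subset\mathcal W(\lambda)$ be a compact interval with $r_0$ in its interior. By \eqref{step}, $z$ and $Z$ are bounded on $[0,t_1]$. Hence $\dot n=O(1)$ and $\dot z=O(t^{-3/4})$ there, $V(t_1)=O(1)$, and $r(t_1)=r_0+O(1/\omega)$. We have
\[
\hat H=2H\cos^22\tau-4H\big(z^2+\tfrac12-n+2z\sin\tau\big)\cos2\tau .
\]
Integration by parts gives $\bar H=H+O(1/\omega)$; the boundary term containing $n$ vanishes because $\sin2\tau=0$ at both ends. Thus $\gamma H\in\mathcal I$ after the reset, and Steps 3 and 4 apply from time $t_1$.
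\end{proof}

\subsection{Sharpness of the limit}

The next result shows that $\pi^2/D^2$ cannot be improved. It also shows that uniform bounds beyond $\lambda_0$ force the two main features of \eqref{tune}.

\begin{theorem}\label{th2}
Let Assumption \ref{as} hold, and fix $a\neq0$ and $\lambda>\lambda_0$. Let $\omega_j\to\infty$, let $k_j,\omega_{h,j}$ be bounded sequences satisfying \eqref{cond}, and let $\eta_j(0)$ be any sequence. Suppose that, for each $\bar u_0$ in a nonempty open subset of $\mathcal H$, the solutions are global for large $j$ and
\begin{equation}
\limsup_{j\to\infty}\ \sup_{t\ge0}\ e^{\lambda t}\big(|\tilde\theta_j(t)|+|\tilde\Theta_j(t)|\big)<\infty . \label{hyp}
\end{equation}
Then $\lambda<\pi^2/D^2$. Furthermore, $\omega_{h,j}\to2\lambda$, and $|\eta_j(0)|/\omega_j$ lies between two positive constants for large $j$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Bound on the ripple.}
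Fix one $\bar u_0$ in the open set, so that $|z_j|+|Z_j|\le C$ for large $j$. There is $d\in(0,\pi/4)$, independent of $j$, such that the last bracket in \eqref{Z} is at most $-1/2$ for $|\tau-\pi/4|\le d$. On this interval the first bracket equals $-n_j(0)e^{-b_jt}+O(1)$. If $|n_j(0)|$ is large, it has constant sign and modulus at least $|n_j(0)|/2$. Integrating \eqref{Z} then gives
\[
2C\ge\frac{2d}{\omega_j}\Big(\frac{\kappa_j|n_j(0)|}4-\lambda C\Big).
\]
Hence $n_j(0)=O(\omega_j)$. Every subsequence therefore has a further subsequence along which
\[
\kappa_j\to\kappa\ge\lambda,\qquad b_j\to b\ge0,\qquad r_j(0)\to r_0=\lim\frac{4k_j\eta_j(0)}{a^2\omega_j}.
\]
The limit $r_0$ does not depend on $\bar u_0$. It suffices to prove that $b=0$, $r_0\ne0$ and $\lambda<\pi^2$.

\textbf{Step 2: Passage to the average system.}
Apply Lemma \ref{avg} with $m_j=1$. The average system has $\iota=0$ and $r(t)=r_0e^{-bt}$, so it is linear in $(v,p)$. By \eqref{p}, its initial state satisfies
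\[
p(0)=v(1,0)+(I_0(r_0)-1)v(0,0)-F(0,r_0,0).
\]
By \eqref{hyp}, its output $z$ is bounded on $[0,\infty)$. Taking differences and multiples of solutions, we find that $z$ is bounded for every initial state in
\[
\mathcal D=\big\{\big(v,\ v(1)+(I_0(r_0)-1)v(0)\big):\ v\in H^1(0,1)\big\}.
\]
This subspace is dense in $X\times\mathbb R$, because $v(1)$ can be changed at will by a perturbation that is small in $X$.

\textbf{Step 3: Exclusion of a decaying ripple.}
Suppose that $b>0$. Multiplying $(v,p)$ by $e^{(\mu_1-\lambda)t}$ replaces $\lambda$ by $\mu_1$. After this change, $z(t)\to0$ for all data in $\mathcal D$, and
\[
z=z^0+h_{\mu_1}*U,\qquad U=I_0p-Pz,\qquad \dot p=-gp-Bz,
\]
where $g=\kappa-\mu_1>0$ and $B(r)=(b+\frac43\kappa)rI_1(r)$. The kernel $h_{\mu_1}$ is bounded and tends to $\pi$. The coefficients $P,B$ decay exponentially in time, hence so do $p$ and $U$. Letting $t\to\infty$ yields
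\begin{equation}
v_1(0)+\pi\int_0^\infty U\,dt=0. \label{mode}
\end{equation}

We express this integral through the initial state by solving the adjoint equations
\begin{equation}
\begin{gathered}
\psi=P\varphi+Bq,\qquad q(t)=\int_0^\infty e^{-gs}I_0(r(t+s))\varphi(t+s)\,ds,\\
\varphi(t)=\pi-\int_0^\infty h_{\mu_1}(s)\psi(t+s)\,ds .
\end{gathered}\label{adj}
\end{equation}
We seek $\varphi,q,\psi$ as holomorphic functions of $r=r_0e^{-bt}$. A time shift by $s$ then replaces $r$ by $re^{-bs}$, and \eqref{adj} takes the form $\varphi=\pi-\mathcal T\varphi$ with $\mathcal T$ linear. Since $P(0)=B(0)=0$, on any disc centered at zero the bound $|\varphi|\le|r|^l$ implies
\[
|\mathcal T\varphi|\le C|r|^{l+1}\int_0^\infty e^{-(l+1)bs}ds=\frac{C|r|^{l+1}}{(l+1)b},
\]
with $C$ independent of $l\ge0$. Thus $\varphi=\sum_{l\ge0}(-\mathcal T)^l\pi$ converges to an entire function of $r$. As functions of $t\geq0$, $\varphi$ and $q$ are bounded. The function $\psi$ is real analytic on $\mathbb R$ and decays exponentially, with all its derivatives, as $t\to\infty$.

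By \eqref{adj}, $\frac d{dt}(qp)=-I_0\varphi p-Bqz$. Integrating this identity, and then using Fubini's theorem, we obtain
\[
\int_0^\infty\varphi U=q(0)p(0)-\int_0^\infty\psi z,\qquad
\int_0^\infty\psi z=\int_0^\infty\psi z^0+\int_0^\infty(\pi-\varphi)U .
\]
Together with \eqref{mode}, these give
\[
v_1(0)+q(0)p(0)=\int_0^\infty\psi z^0\,dt .
\]
Both sides are continuous in the initial state, so the identity extends from $\mathcal D$ to $X\times\mathbb R$. The initial states $(\phi_l,0)$ give
\begin{equation}
\int_0^\infty\psi\,dt=1,\qquad \int_0^\infty\psi(t)e^{-(\mu_l-\mu_1)t}dt=0\quad(l\ge2). \label{mom}
\end{equation}
By the first equality and analyticity, $\psi$ has a first nonzero derivative $\psi^{(i)}(0)$, $i\ge0$. Integration by parts shows that $\int_0^\infty\psi e^{-st}dt\sim\psi^{(i)}(0)s^{-i-1}$ as $s\to+\infty$. This contradicts the second equality in \eqref{mom}. Hence $b=0$.

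\textbf{Step 4: Location of the zeros.}
Now $r\equiv r_0$. For data in $\mathcal D$, the transform $\mathcal Z$ in \eqref{lap} is holomorphic in $\Re s>-\lambda$. Suppose that $\Delta_{r_0}$ has a zero $s_0$ there. Then the nonzero continuous functional $N(s_0)+I_0(r_0)p(0)/(s_0+\kappa)$ vanishes on the dense subspace $\mathcal D$, which is impossible. So $\Delta_{r_0}$ has no zero in $\Re s>-\lambda$.

Since $\Delta_0(-\mu_1)=0$ and $\lambda>\mu_1$, it follows that $r_0\ne0$. If $\lambda\ge\pi^2$, then $\kappa\ge\pi^2$, and Lemma \ref{zeros}(ii) supplies a zero in $\Re s>-\lambda$. Therefore $\lambda<\pi^2$.
\end{proof}

\section{Unbiased ES with a Fixed Filter}\label{sec:fixed}

We now keep $k$ and $\omega_h$ fixed, exactly as in \cite{source}, and use no special initialization. For $\lambda>\lambda_0$, the slowest mode outlives the perturbation, so the normalized error $z$ grows. It charges the filter through \eqref{n}. When $z$ reaches the order $\sqrt\omega$, the ripple $r$ is of order one and can arrest the growth.

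\begin{theorem}\label{th3}
Let Assumption \ref{as} hold, and fix $a\ne0$, $k>\lambda_0/H$ and $\omega_h>2\lambda_0$. There exist $\lambda^*>\lambda_0$ and $c,C,\bar\omega>0$ such that, for all $\lambda\in[\lambda_0,\lambda^*)$ and $\omega>\bar\omega$, every solution of \eqref{plant}--\eqref{alg3} with $\|\bar u_0\|_{H^2}+|\tilde\eta(0)|^{1/2}\le c\sqrt\omega$ is global and satisfies
\[
\mathcal E(t)\le C\sqrt\omega\,e^{-\lambda t},\qquad t\ge0 .
\]
The order $\sqrt\omega$ is exact: for each $\lambda\in(\lambda_0,\lambda^*)$, there is an initial error, independent of $\omega$, for which
\[
\liminf_{\omega\to\infty}\ \omega^{-1/2}\sup_{t\ge0}e^{\lambda t}|\tilde\theta(t)|>0 .
\]
\end{theorem}

\begin{proof}
Put $g=\kappa-\mu_1>0$ and $\xi=v_1+\pi p/g$. Fix $\nu>0$ smaller than $g$, $\omega_h-2\mu_1$ and $\mu_2-\mu_1$.

\textbf{Step 1: Reduction to the critical mode.}
Consider the average system with $\iota=1$ and $\lambda=\mu_1$, started in
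\[
\mathcal B_\delta=\{\|v\|_X\le\delta,\ |p|\le\delta,\ |r|\le\delta^2\}.
\]
We carry out a center manifold reduction by direct estimates. From \eqref{volt}, \eqref{av1} and \eqref{av2},
\begin{equation}
\dot\xi=\pi\Big[(I_0-1)p-Pz+\frac{I_1}g\big(\dot r-\tfrac43\kappa r\big)z\Big]. \label{xi}
\end{equation}
Suppose that $|z|,|U|\le M\delta$ on an interval $[0,T']$. In the estimates below, $\delta$ is small, and the implied constants may depend on $M$ but not on $\delta$ or $T'$.

By Lemma \ref{heat}, $\dot h_{\mu_1}$ is integrable on $(0,\infty)$, so $\dot z=O(\delta(1+t^{-3/4}))$. Equations \eqref{av3}, \eqref{av2}, \eqref{av1} and \eqref{xi} give, in turn,
\begin{equation}
\begin{gathered}
r=O(\delta^2),\qquad \dot r=O(\delta^2(1+t^{-3/4})),\\
p,\,U=p(0)e^{-gt}+O(\delta^5),\qquad \dot\xi=O(\delta^5(1+t^{-3/4})).
\end{gathered}\label{first}
\end{equation}
Let $E(t)=(1+t^{-3/4})e^{-\nu t}$. Inserting the estimate of $U$ into \eqref{volt} and using Lemma \ref{heat} again, we obtain
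\begin{equation}
|z-\xi|\le C_0\delta e^{-\nu t}+O(\delta^5),\qquad \dot z=O(\delta E+\delta^5). \label{second}
\end{equation}
Here $C_0\ge2$ is independent of $M$. We enlarge it so that $|\xi(0)|,|z(0)|,|U(0)|\le C_0\delta$.

By \eqref{av3}, \eqref{first} and \eqref{second}, the difference $\tilde r=r-2\mu_1\xi^2/b$ satisfies $\dot{\tilde r}=-b\tilde r+O(\delta^2E+\delta^6)$. Hence both $\tilde r$ and $\dot r$ are $O(\delta^2E+\delta^6)$. Since $P$ and $rI_1$ both equal $r^2/2+O(r^4)$, equation \eqref{xi} becomes
\begin{equation}
\dot\xi=-\alpha\xi^5+O(\delta^5E+\delta^9),\qquad \alpha=\pi\Big(\frac12+\frac{2\kappa}{3g}\Big)\Big(\frac{2\mu_1}b\Big)^2>0. \label{quintic}
\end{equation}

\textbf{Step 2: A trapping set for the average system.}
As $E$ is integrable, \eqref{quintic} gives
\[
|\xi|\le\max\{C_0\delta,O(\delta^{9/5})\}+O(\delta^5).
\]
Take $M=3C_0$. For small $\delta$, \eqref{first} and \eqref{second} then give the strict inequalities $|z|,|U|<M\delta$. By continuation, the solution is global and all the estimates hold for $t\ge0$.

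Once $E(t)\le\delta^4$, we have $\frac d{dt}|\xi|\le-\alpha|\xi|^5+O(\delta^9)$. Thus $\xi=O(\delta^{9/5})$ after a time that is uniform over $\mathcal B_\delta$. By \eqref{mild}, \eqref{first} and Lemma \ref{heat}, we also have $|p|+\|v-v_1\phi_1\|_X=O(\delta^5)$ and $r=O(\delta^{18/5})$ after such a time. We can therefore fix $\delta$ and $T$ so that the average system maps $\mathcal B_\delta$ into $\mathcal B_{\delta/2}$ in time $T$.

\textbf{Step 3: Averaging and convergence to the extremum.}
Let $m=\sqrt{\omega/(2\kappa)}$. We claim that there are $\lambda^*>\mu_1$, $\bar\omega$ and $C_1$ with the following property for $\lambda\in[\mu_1,\lambda^*)$ and $\omega>\bar\omega$. If the actual state $(v/m,p/m,r)$ is in $\mathcal B_\delta$ at time $t_0$, then it is in $\mathcal B_\delta$ at time $t_0+T$, and $|z|+|Z|\le C_1m$ in between.

Otherwise there are counterexamples with $\lambda_j\to\mu_1$, $\omega_j\to\infty$ and $C_1=j$. As $\mathcal B_\delta$ is weakly compact, Lemma \ref{avg} and Step 2 give a contradiction. We decrease $\lambda^*$, if necessary, so that \eqref{cond} holds.

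For small $c$ and large $\omega$, \eqref{r} and \eqref{p} place the initial states of the theorem in $\mathcal B_\delta$. Iterating the claim and using \eqref{mild} gives $\|v\|+|z|+|Z|=O(m)$ for all time. This is the stated upper bound.

\textbf{Step 4: Size of the overshoot.}
Fix $\lambda\in(\mu_1,\lambda^*)$, and start from $v=2\phi_1$, $Z=n=0$. Suppose that $\sup_t|z_j|=o(\sqrt{\omega_j})$ along some $\omega_j\to\infty$. Then $\sup_t|r_j|\to0$, by \eqref{n} and $b>0$.

Write $(v,p)=\xi\,(\phi_1,0)+Y$, and let $\mathcal C=\{|\xi|\ge1,\ \|Y\|_{X\times\mathbb R}\le c_0|\xi|\}$. Choose $c_0>0$ so small that $|z|\ge|\xi|/2$ on $\mathcal C$. Since $p_j(0)\to0$, the initial state is in $\mathcal C$ for large $j$.

In the average system with $\iota=0$ and $r=0$, we have $\xi(t)=e^{(\lambda-\mu_1)t}\xi(0)$. By Lemma \ref{heat}, the norm of $Y$ is multiplied by at most $Ce^{(\lambda-\mu_1-\nu)t}$ for $t\ge1$. Choose $T_1$ so that, in time $T_1$, this system at least triples $|\xi|$ and at least halves the ratio $\|Y\|_{X\times\mathbb R}/|\xi|$.

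Each $z_j$ is bounded. Hence there is a multiple $t_j$ of $T_1$ at which the state is in $\mathcal C$, while at $t_j+T_1$ either it is outside $\mathcal C$ or $|\xi|$ has not doubled. Apply Lemma \ref{avg} from time $t_j$, along a weakly convergent subsequence, with $m_j=|\xi_j(t_j)|=o(\sqrt{\omega_j})$. It rules out both alternatives for large $j$, a contradiction.
\end{proof}

\section{Numerical Example}\label{sec:num}

The power series of $I_0^2$ gives
\[
K(r)=\sum_{l\ge1}\Big(1+\frac{4l}3\Big)\binom{2l}l\frac{(r/2)^{2l}}{(l!)^2}=\frac76r^2+\frac{11}{32}r^4+\frac{25}{576}r^6+\cdots .
\]
The table lists rounded endpoints of $\mathcal W(\lambda)=(r_-,r_+)$. They are evaluated from this series and \eqref{W}, not from simulation.
\begin{center}
\begin{tabular}{c|ccc}
$\lambda/\lambda_0$ & $r_-$ & $r_+$ & $r_+/r_-$\\ \hline
$1.5$ & $0.523$ & $1.594$ & $3.05$\\
$2$ & $0.674$ & $1.473$ & $2.18$\\
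$3$ & $0.805$ & $1.195$ & $1.48$\\
$3.5$ & $0.829$ & $1.031$ & $1.24$\\
$\to4$ & $0.836$ & $0.836$ & $1$
\end{tabular}
\end{center}
The last column is the factor of uncertainty in $H$ that Theorem \ref{th1} tolerates without the reset of Corollary \ref{cor}.

Consider the example of \cite{source}, where $D=1$ and $Q(\theta)=1+(\theta-2)^2$. Condition \eqref{old} allows rates up to $\pi^2/4\approx2.47$. If it is known only that $1.5\le H\le3$, then $\gamma=0.47$ and $r_0=1$ give the rate $\pi^2/2\approx4.93$, for sufficiently large $k$ and then $\omega$. With the reset and $r_0=r_*$, every rate below $\pi^2\approx9.87$ is available.

\section{Conclusion}\label{sec:con}

The slowest mode of a diffusion actuator does not limit the diffusion-compensated uES. The ripple of its Hessian estimate closes a feedback loop that classical averaging does not see. For bounded gain and filter bandwidth, and error bounds uniform in the probing frequency, the assignable rates are exactly those below $\pi^2/D^2$. With a fixed filter, the algorithm still passes $\pi^2/(4D^2)$, at the price of an overshoot of order $\sqrt\omega$.

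Like the original design, these results assume a quadratic map and noise-free measurements, and they give no numerical value for $\bar\omega$. We have not determined the largest $\lambda^*$ in Theorem \ref{th3}. Whether $\pi^2/D^2$ can be exceeded outside the setting of Theorem \ref{th2}, for instance at moderate frequencies or with gains that grow with $\omega$, also remains open.

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{heat}}

The bounds for $t\ge1$ and the compactness follow from the eigenfunction series. Let $t\le1$. Parseval's identity gives $\|h(\cdot,t)\|^2=2\sum\mu_le^{-2\mu_lt}=O(t^{-3/2})$. The Laplace transform of $h$ is $\cosh(x\sqrt s)/\cosh\sqrt s$. Expanding it in powers of $e^{-\sqrt s}$ yields
\[
h(x,t)=\sum_{l\ge0}(-1)^l\big[\ell(2l+1-x,t)+\ell(2l+1+x,t)\big],\qquad \ell(x,t)=\frac{xe^{-x^2/(4t)}}{2\sqrt\pi\,t^{3/2}} .
\]
So $h$ is smooth for $0\le x\le1/2$ and vanishes there to infinite order at $t=0$. This proves the assertions about $h$.

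With a cutoff, split $v(\cdot,0)$ into an $H^1$ function supported in $[0,1/2]$ and an $L_2$ function supported in $[1/4,1]$. The coefficients of the first part satisfy $\sum\mu_lv_l(0)^2\le C$. Its series therefore converges uniformly. By the Cauchy--Schwarz inequality, its time derivative is at most $C(\sum\mu_le^{-2\mu_lt})^{1/2}=O(t^{-3/4})$. The second part is supported away from $x=0$. By the method of images, its contribution at $x=0$ is smooth in $t\ge0$, with derivatives bounded by multiples of its $L_2$ norm. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{avg}}

\textbf{Step 1: Exact equations.}
By \eqref{r},
\[
\kappa\big[(z+\sin\tau)^2-n\big]=-\tfrac\omega2(r-\zeta\sin\tau)-\tfrac\kappa2\cos2\tau .
\]
Also $\partial_\tau\Phi=2(r-\zeta\sin\tau)\cos2\tau$. Differentiating \eqref{r} and \eqref{p} along \eqref{Z}, \eqref{n} therefore gives
\begin{align}
\dot r={}&-br+\frac{2\kappa}\omega\Big[2z(\lambda z-\dot z)+\lambda+\omega_h\big(2z\sin\tau-\tfrac12\cos2\tau\big)\Big], \label{rex}\\
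\dot w={}&\omega\langle f\rangle+\big(\lambda-2\kappa\cos^22\tau+\dot r\sin2\tau-\dot\zeta\chi\big)(w+F)\nonumber\\
&+e^\Phi\big(\lambda z-\dot z+\tfrac\kappa2\cos2\tau\sin\tau\big)-\dot r\,\partial_rF-\dot\zeta\,\partial_\zeta F. \label{wex}
\end{align}
At $\zeta=0$, the functions $f$, $F$ and $\partial_rF$ change sign under $\tau\mapsto\tau+\pi$, while $\Phi$ does not. In particular, $\langle f\rangle=0$ there. Since $\chi\sin\tau=\frac23\sin2\tau-\frac16\sin4\tau$,
\[
\partial_\zeta\langle f\rangle\big|_{\zeta=0}=-\tfrac12\big\langle e^{r\sin2\tau}(r\chi\sin\tau+\sin^2\tau)\big\rangle=-\tfrac14\big(I_0+\tfrac43rI_1\big).
\]
As $\omega\zeta=4\kappa z$, we obtain, for bounded $r$ and $\zeta$,
\begin{equation}
\omega\langle f\rangle=-\kappa\big(I_0+\tfrac43rI_1\big)z+O(|z\zeta|). \label{fbar}
\end{equation}

\textbf{Step 2: Compactness.}
Let $M$ exceed the maximum of $|z|+|p|+|r|$ along the average solution by one. Let $[0,T_j]\subset[0,T]$ be the largest interval on which the $j$th solution exists and satisfies $(|z_j|+|p_j|)/m_j+|r_j|\le M$. On this interval $\zeta_j=O(\omega_j^{-1/2})$, and $Z_j=O(m_j)$ by \eqref{p}.

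By \eqref{volt} and Lemma \ref{heat}, $\dot z_j/m_j=O(t^{-3/4})$. Hence $\dot\zeta_j\to0$ in $L_1$. By \eqref{rex}--\eqref{fbar} and the boundedness of $m_j^2/\omega_j$, both $\dot r_j$ and $\dot w_j/m_j$ are $O(t^{-3/4})$. The functions $z_j/m_j$, $w_j/m_j$, $r_j$ are thus equicontinuous, and $T_j$ is bounded away from zero. Extend them by constants beyond $T_j$, and extend $Z_j$ by zero.

Every subsequence has a further subsequence along which $T_j\to T_*>0$, $1/m_j$ converges, these three functions converge uniformly, and $Z_j/m_j$ converges weakly-$*$ in $L_\infty$. For now, denote the limits by $z,w,r,U$. By \eqref{volt}, $z=z^0+h_\lambda*U$ and $\dot z_j/m_j\to\dot z$ pointwise on $(0,T_*)$. By dominated convergence, the latter limit also holds in $L_1$. Equation \eqref{rex} now gives \eqref{av3}, and $\dot r_j\to\dot r$ in $L_1$.

\textbf{Step 3: Identification of the limit.}
Let $\Gamma(\tau,r,\zeta)$ be continuous and $2\pi$-periodic in $\tau$, and let $\psi_j\to\psi$ in $L_1$. Then
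\[
\int_0^t\Gamma(\omega_js+\tau_j,r_j,\zeta_j)\psi_j\,ds\to\int_0^t\langle\Gamma(\cdot,r,0)\rangle\psi\,ds,
\]
as is seen by approximating $r$ and $\psi$ with step functions. We apply this to \eqref{wex} divided by $m_j$. The terms containing $\dot\zeta$ tend to zero. The remaining terms containing $F$, $\partial_rF$ or $\cos2\tau\sin\tau$ change sign under $\tau\mapsto\tau+\pi$ at $\zeta=0$, so their means vanish. This leaves
\[
\dot w=(\lambda-\kappa)w+I_0(\lambda z-\dot z)-\kappa\big(I_0+\tfrac43rI_1\big)z .
\]
In the same way, $Z=z+e^{-\Phi}(w+F)$ gives $U=z+I_0w$. With $p=w+I_0z$, these two equations are \eqref{av2} and \eqref{av1}.

By uniqueness, the limit is the given average solution on $[0,T_*]$. The level $M$ is therefore not reached, and $T_j=T$ for large $j$. As the subsequence was arbitrary, the whole sequence converges.

Finally, consider \eqref{mild} at time $T$. Its first term converges strongly in $X$ by compactness. Its second term does so because $Z_j/m_j$ converges weakly-$*$ and $h\in L_1(0,T;X)$ can be approximated by step functions with values in $X$. \hfill$\blacksquare$

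\subsection{Proof of Lemma \ref{zeros}}

(i) For $0<K\le1$, the zeros of $\cosh\sqrt s+K$ are $-(\arccos(-K)+2\pi l)^2$, $l\in\mathbb Z$. For $K>1$, they are $(\operatorname{arccosh}K+i\pi(2l+1))^2$. The largest real parts are $-\arccos^2(-K)$ and $\operatorname{arccosh}^2K-\pi^2$, respectively. So $\cosh\sqrt s+K(r)$ has no zero in $\Re s\ge-\sigma$ when $r\in\mathcal W(\sigma)$.

In this half-plane, $|\kappa/(s+\kappa)|\le2$ for $\kappa\ge2\sigma$, and $|\cosh\sqrt s|\to\infty$ as $|s|\to\infty$. Any zeros of $\Delta_r$ there lie in a compact set independent of $\kappa$ and of $r\in\mathcal I$. On this set, $\Delta_r\to\cosh\sqrt s+K(r)$ as $\kappa\to\infty$, uniformly in $s$ and $r$. This proves (i).

(ii) For $r=0$, take $s=-\pi^2/4$. Let $r\ne0$, so that $J>0$, and put $g=\kappa-\pi^2\ge0$. The product formula
\[
1+\cosh\sqrt{s-\pi^2}=2\prod_{l\ge0}\Big(1+\frac{s-\pi^2}{(2l+1)^2\pi^2}\Big)^2=d_2s^2+d_3s^3+\cdots
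\]
shows that $d_2,d_3>0$. The real entire function $\Xi(s)=(s+g)\Delta_r(s-\pi^2)=\sum_la_ls^l$ has order $1/2$, and
\[
a_0=g(P-1)+\kappa J,\qquad a_1=P-1,\qquad a_2=gd_2,\qquad a_3=d_2+gd_3>0 .
\]
Suppose that all its zeros lie in $\Re s\le0$. By Hadamard's theorem, an entire function of order less than one is a monomial times the product of the factors $1-s/s_l$ over its nonzero zeros $s_l$. Truncating the product and shifting the zeros slightly to the left, we see that $\Xi$ is a locally uniform limit of real Hurwitz polynomials.

By the Routh--Hurwitz conditions, the coefficients of such a polynomial have one sign and satisfy $a_1a_2\ge a_0a_3$. In the limit we get $a_1\ge0$ and $a_1a_2\ge a_0a_3$. However,
\[
a_0a_3-a_1a_2=g^2a_1d_3+\kappa Ja_3>0 .
\]
Hence $\Xi$ has a zero with positive real part. This zero differs from $-g$, so it yields a zero of $\Delta_r$ with $\Re s>-\pi^2$. \hfill$\blacksquare$

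\end{document}
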